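# When does a generative model stabilize ptychography? A sharp threshold at compression by two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative models are used in phase retrieval because they are expected to improve the conditioning of the problem. We determine how strongly a model must compress for this to happen in ptychography. If the latent dimension is below half the number of pixels, then for arbitrary probes, any semi-algebraic model of linear size has a dimension-free stability constant after a small random perturbation. Above one half, no affine model is stable, and a model with bi-Lipschitz constant $\beta$ amplifies noise by a factor of order at least $(\beta-1)^{-1/2}$ as $\beta\to1$. This exponent is attained. The main tool is a stable zero-flipping theorem for Fourier phase retrieval, with constants independent of the signal length.

## I. Introduction

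In ptychography, a specimen is scanned with a small probe and the intensity of each diffraction pattern is recorded. Every pattern sees only a patch, so the relative phase of distant regions is poorly determined. Iwen, Merhi and Perlmutter [2] point out that such measurements are never injective on all signals. They also prove that, even for nonvanishing signals, the noise amplification grows with the size of the specimen.

More formally, one aims to recover $f\in\mathbb C^n$, up to a global phase, from

$$\mathcal A(f)=|Af|^2,\qquad A=\begin{pmatrix}F\operatorname{diag}(a_1)\\ \vdots\\ F\operatorname{diag}(a_\ell)\end{pmatrix},$$

where $F$ is the discrete Fourier transform and $a_1,\dots,a_\ell$ are the probes. One remedy for the instability is to restrict $f$ to the range of a generative model $\mathcal G\colon\mathbb C^k\to\mathbb C^n$. Aslan, van Leeuwen, Mosk and Salanevich [1] analyze this approach under the assumptions that $\mathcal G$ is nearly isometric and that $\mathcal A\circ\mathcal G$ is better conditioned than $\mathcal A$. This raises a question: *for local probes, how small must $k/n$ be for a nearly isometric model to give stability that does not deteriorate with the size of the specimen?*

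Hand, Leong and Voroninski [3] obtained guarantees for generative priors with Gaussian measurements. For power spectra and more general second moments, Bendory, Dym, Edidin and Suresh [4], [5] proved injectivity on generic linear images of semi-algebraic sets. Their condition is that the number of independent measurements exceeds twice the real dimension of the set. The closest result to ours is due to Amir, Bendory, Dym and Edidin [6]. They prove bi-Lipschitz stability under the same condition for linear priors, and with four in place of two for sparse, ReLU and manifold priors. Their constants come from compactness and are not controlled as the dimension grows.

In this paper, we show that the answer is $k/n=1/2$ when the probes are large compared with a pixel and small compared with the specimen. Below this value, every affine model and every ReLU network with $O(n)$ neurons has a dimension-free stability constant once its output layer is slightly perturbed (Theorem 2). The probes are deterministic and need not determine even a single patch. Above this value, near-isometry and good conditioning are incompatible for every model (Theorem 3).

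Dimension-free bounds require control of the *approximate* ambiguities of the problem. The exact ambiguities of one-dimensional Fourier phase retrieval are classical and come from reflecting zeros [7]. The effect of reflecting one zero is quantified in [8], and dimension-dependent root perturbation bounds are used in [9]. We show that every approximate ambiguity is close to an exact one times a phase function from a fixed short list (Theorem 1). This is similar in spirit to the stability of Gabor phase retrieval up to local phases [10].

Section II describes and counts the approximate ambiguities, and then proves both sides of the threshold. Section III gives an example that attains the lower bound, and Section IV discusses limitations and open questions.

## II. Stability analysis

We identify $\mathbb C^n$ with the signals supported on a set $\Omega\subset\mathbb Z_N^d$ of $n$ pixels, and take $F$ to be the unitary Fourier transform on $\mathbb Z_N^d$. Each probe is supported in a translate of $\{0,\dots,w-1\}^d$, where $3w\le N$. Our only other assumption on the probes is that they illuminate the specimen:

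$$\kappa^{-2}\le\sum_{j=1}^{\ell}|a_j(t)|^2\le1\qquad(t\in\Omega).$$

Thus $\kappa^{-1}\|f\|_2\le\|Af\|_2\le\|f\|_2$. The *overlap* is $\mu=\ell w^d/n\ge1$. Constants denoted by $C$ depend at most on $d$ and may change from line to line.

Let $\operatorname{dist}(f,g)=\min_{|\omega|=1}\|f-\omega g\|_2$. The *stability constant* $\gamma(\mathcal G)\in[0,\infty]$ is the least $\gamma$ such that

$$\operatorname{dist}(f,g)\le\gamma\,\big\||Af|-|Ag|\big\|_2$$

for all $f,g$ in the range of $\mathcal G$. It plays the role of the factor $\beta\gamma$ in [1, Lemma 2]. We use amplitudes because intensities scale quadratically. Bounds for intensities will be stated in the nuclear norm $\|\cdot\|_*$, and they imply bounds for amplitudes.

**Lemma 1.** *If $\|ff^*-gg^*\|_*\le K\|\mathcal A(f)-\mathcal A(g)\|_1$, then $\operatorname{dist}(f,g)\le\sqrt2K\,\||Af|-|Ag|\|_2$.*

*Proof.* Computing the two eigenvalues gives

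$$\|ff^*-gg^*\|_*^2=(\|f\|_2^2+\|g\|_2^2)^2-4|\langle f,g\rangle|^2\ge\tfrac12\operatorname{dist}(f,g)^2(\|f\|_2+\|g\|_2)^2.$$

By Cauchy–Schwarz, $\|\mathcal A(f)-\mathcal A(g)\|_1\le\||Af|-|Ag|\|_2\,(\|f\|_2+\|g\|_2)$. ∎

### A. Characterizing approximate ambiguities

Let $\mathcal P_w$ be the space of trigonometric polynomials $p(\theta)=\sum_{j=0}^{w-1}p_je^{ij\theta}$. Norms of functions on the circle are taken with respect to $d\theta/2\pi$. We write $B_r=\{x\in\mathbb C:|x|\le r\}$ and start with a standard estimate.

**Lemma 2.** *Let $R\ge1$, and let $u$ be holomorphic near $B_{12}$, with $|u|\le e^{4R}$ on $B_{12}$ and $|u(x_0)|\ge1/2$ for some $x_0\in B_1$. Then $u$ has at most $CR$ zeros in $B_8$, counted with multiplicity. Let $r\in\{2,7\}$, and let $\Pi$ be a monic polynomial whose roots are some of these zeros, including all those in $B_{r+1}$. Then $u=\Pi e^{\phi}$ on $B_r$, with $\phi$ holomorphic and $|\phi|\le CR$.*

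*Proof.* The first claim follows from Jensen's formula, applied at $x_0$ with radii $9$ and $11$. Since $|\Pi|\ge1$ on $\partial B_{12}$, we have $|u/\Pi|\le e^{4R}$ on $B_{12}$. Also $|u/\Pi|(x_0)\ge9^{-CR}/2$.

Write $u/\Pi=e^\phi$ on $B_{r+1}$ with $|\operatorname{Im}\phi(0)|\le\pi$. The harmonic function $4R-\operatorname{Re}\phi$ is nonnegative and at most $CR$ at $x_0$. By Harnack's inequality it is at most $CR$ on $B_{r+1/2}$. The Borel–Carathéodory inequality finishes the proof. ∎

**Theorem 1 (stable zero flipping).** *There is an absolute constant $C$ with the following property. For all $w\ge1$ and $\Lambda\ge C$, there is a set $\Psi$ of at most $C^w$ unimodular functions on the circle such that, for all $p,q\in\mathcal P_w$,*

$$\|q-\psi\tilde p\|_2^2\le e^{-2\Lambda}\|q\|_2^2+e^{C\Lambda^3}\big\||p|^2-|q|^2\big\|_1$$

*for some $\psi\in\Psi$ and some $\tilde p\in\mathcal P_w$ with $|\tilde p|=|p|$ on the circle.*

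*Proof.* Put

$$D=|p|^2-|q|^2,\qquad R=\Lambda^2,\qquad\eta=e^{-3\Lambda},\qquad\delta=e^{-C_1\Lambda^3},$$

where $C_1$ is a large absolute constant. The constants $C$ in the steps below do not depend on $C_1$.

For any unimodular $\psi$ we have $\|q-\psi p\|_2^2\le4\|q\|_2^2+2\|D\|_1$. This proves the claim when $\|D\|_1\ge\delta\|q\|_2^2$. By homogeneity, it remains to achieve $\|q-\psi\tilde p\|_2\le e^{-\Lambda}$ when $\|q\|_2=1$ and $\|D\|_1\le\delta$.

*Step 1: choosing $\tilde p$.* For $t\in[0,1]$, the function $Q_t=|q|^2+tD$ is nonnegative and not identically zero. By the Fejér–Riesz theorem, with $z=e^{i\theta}$,

$$z^{w-1}Q_t=c_t\prod_{j=1}^{w-1}\big(z-\zeta_j(t)\big)\big(1-\overline{\zeta_j(t)}\,z\big),\qquad c_t>0,\quad|\zeta_j(t)|\le1.\tag{1}$$

The number $c_t$ and the multiset $\{\zeta_j(t)\}$ are unique, and $c_t\le\|Q_t\|_1$. By compactness they depend continuously on $t$. We may therefore label the $\zeta_j(t)$ as continuous paths [11, Theorem II.5.2].

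Factor $q=c\prod_j\chi_{j,0}$, where each $\chi_{j,0}$ is either $z-\zeta_j(0)$ or $1-\overline{\zeta_j(0)}z$. Let $\chi_{j,t}$ be the factor of the same type with $\zeta_j(t)$ in place of $\zeta_j(0)$, and set

$$q_t=c\sqrt{c_t/c_0}\,\prod_j\chi_{j,t},\qquad\tilde p=q_1.$$

Then $|q_t|^2=Q_t$, so $|\tilde p|=|p|$.

Write $\operatorname{sgn}a=a/|a|$. Since $\||q|-|p|\|_2\le\sqrt\delta$, it suffices to find $\psi\in\Psi$ with

$$J:=\big\|q\cdot(\operatorname{sgn}q-\psi\operatorname{sgn}\tilde p)\big\|_2\le e^{-\Lambda}/2.\tag{2}$$

We will use the elementary bounds

$$|\operatorname{sgn}a-\operatorname{sgn}b|\le2\min\Big(1,\frac{|a-b|}{|a|}\Big),\qquad\int\min\Big(1,\frac{r^2}{|x-\zeta|^2}\Big)|dx|\le Cr,\tag{3}$$

where $\zeta\in\mathbb C$ and the integral is over the real line or the unit circle.

*Step 2: the case $w\le R$.* Take $\Psi=\{1\}$. We have $c_0\ge4^{-w}$. For $|z|\le1$ we also have $|z^{w-1}D|\le2w\delta$ and $|1-\overline{\zeta_j(0)}z|\ge|z-\zeta_j(0)|$. If such a $z$ is at distance more than $\eta$ from all the $\zeta_j(0)$, then (1) gives

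$$|z^{w-1}Q_0|\ge(\eta^2/4)^w\ge e^{-7\Lambda^3}>2w\delta,$$

so $z$ is not a zero of any $z^{w-1}Q_t$. Each path $\zeta_j(t)$ thus stays in a union of $w-1$ discs of radius $\eta$, and moves by at most $2w\eta$. Applying (3) to each factor and using $\|q\|_\infty\le\sqrt w$, we get $J\le Cw^2\sqrt\eta$. This implies (2).

*Step 3: localization for $w>R$.* Divide the circle into $M=\lceil40w/R\rceil$ equal arcs $I$, with centers $\theta_I$ and half-length $h=\pi/M$. Then $40\le M\le41w/R$ and $hw\le R/12$. Near $I$ we use the complex coordinate $x$ defined by $\theta=\theta_I+hx$, so that $I=[-1,1]$. The map $x\mapsto z$ is injective near $B_{12}$.

Let $S_I(u)=\max_{B_{12}}|u|$. If $u$ is a trigonometric polynomial with frequencies in $[-2w,2w]$, then

$$\frac1M\sum_IS_I(u)\le Ce^{26hw}\|u\|_1\le e^{3R}\|u\|_1.\tag{4}$$

Indeed, by subharmonicity, $S_I(u)$ is at most $(\pi h^2)^{-1}$ times the integral of $|u|$ over the disc $|\theta-\theta_I|\le13h$. These discs overlap at most $14$ times. Finally, $\|u(\cdot+iy)\|_1\le e^{2w|y|}\|u\|_1$, by the monotonicity of integral means of polynomials.

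Let $m_I=\max_I|q|^2$. Bounding this maximum by the mean plus the variation on $I$, we obtain

$$\frac1M\sum_Im_I\le1+2h\,\|(|q|^2)'\|_1\le1+4hw\le R.\tag{5}$$

Call $I$ *good* if

$$S_I(q^2)+S_I(\tilde p^{\,2})\le e^{4R}m_I\qquad\text{and}\qquad S_I(D)\le\sqrt\delta\,m_I.$$

By (4), the sum of $m_I/M$ over the other arcs is at most $3e^{-R}+e^{3R}\sqrt\delta\le4e^{-R}$. These arcs contribute at most $16e^{-R}$ to $J^2$, whatever $\psi$ is.

*Step 4: zeros near a good arc barely move.* Fix a good arc. Divide all $q_t$ by $\sqrt{m_I}$, and divide $Q_t$ and $D$ by $m_I$. The holomorphic extension of $Q_t$ is $q_t(x)\overline{q_t(\bar x)}$. Hence $q$, $\tilde p$ and $Q_0$ satisfy the hypotheses of Lemma 2, with $x_0$ a maximum point of $|q|$ on $I$.

Let $U$ be the union of the closed discs of radius $\eta$ around the zeros of $Q_0$ in $B_8$. Lemma 2 with $r=7$ shows that, on $B_7\setminus U$,

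$$|Q_0|\ge\eta^{CR}e^{-CR}\ge e^{-C\Lambda^3}>\sqrt\delta\ge|D|,$$

provided $C_1$ is large. So every zero of every $q_t$ in $B_7$ lies in $U$. The components of $U$ have diameter at most $CR\eta<1$.

Call $j$ *near* if $\chi_{j,0}$ or $\chi_{j,1}$ vanishes in $B_3$. By continuity, the zero of $\chi_{j,t}$ then stays in one component of $U$ for all $t$. Its initial and final positions $x_j$ and $\tilde x_j$ lie in $B_4$ and satisfy $|x_j-\tilde x_j|\le CR\eta$. There are at most $CR$ near indices, and Lemma 2 with $r=2$ gives

$$q=e^{\phi}\prod_{j\text{ near}}(x-x_j),\qquad\tilde p=e^{\tilde\phi}\prod_{j\text{ near}}(x-\tilde x_j),\qquad|\phi|,|\tilde\phi|\le CR\ \text{ on }B_2.\tag{6}$$

*Step 5: choosing $\psi$.* By Cauchy's estimates, $\operatorname{Im}(\phi-\tilde\phi)=\sum_rb_rx^r$ on $[-1,1]$, with real coefficients $|b_r|\le CR\,2^{-r}$. Keep the terms with $r<5\Lambda$ and round their coefficients towards zero to multiples of $\eta$. The resulting polynomial $\pi_I$ approximates $\operatorname{Im}(\phi-\tilde\phi)$ within $CR\eta$. It belongs to a fixed set of at most $(CR/\eta)^{6\Lambda}\le e^{CR}$ real polynomials.

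Let $\Psi$ consist of the functions that equal $e^{i\pi_I}$ on each arc $I$, for some choice of polynomials $\pi_I$ from this set. Then $|\Psi|\le e^{CRM}\le C^w$. With the above choice on the good arcs, (3) and (6) give

$$|\operatorname{sgn}q-\psi\operatorname{sgn}\tilde p|\le CR\eta+2\sum_{j\text{ near}}\min\Big(1,\frac{CR\eta}{|x-x_j|}\Big).$$

By (3), the mean square of the right side over $I$ is at most $CR^3\eta$. Summing with (5) yields $J^2\le16e^{-R}+CR^4\eta$, which implies (2) for large $\Lambda$. ∎

**Remark 1.** Two features of Theorem 1 are essential below. The size of $\Psi$ is bounded independently of the accuracy $e^{-\Lambda}$, and the tolerated noise does not depend on $w$.

### B. Counting ambiguous pairs

We first reduce the ptychographic data to $L=\ell w^{d-1}=\mu n/w$ one-dimensional problems.

**Lemma 3.** *There are linear maps $p_1,\dots,p_L\colon\mathbb C^n\to\mathcal P_w$ such that, for all $f,g$,*

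$$\sum_i\|p_i(f)\|_2^2=\|Af\|_2^2,\qquad\sum_i\big\||p_i(f)|^2-|p_i(g)|^2\big\|_1\le5^d\|\mathcal A(f)-\mathcal A(g)\|_1.$$

*Proof.* Let $a_j$ be supported in $t_j+\{0,\dots,w-1\}^d$, and put

$$E_jf(\theta)=\sum_{t\in\{0,\dots,w-1\}^d}a_j(t_j+t)f(t_j+t)\,e^{it\cdot\theta}.$$

The $j$-th diffraction pattern consists of the values of $N^{-d}|E_jf|^2$ on the grid $\frac{2\pi}N\mathbb Z_N^d$. Let the $p_i(f)$ be the functions $w^{-(d-1)/2}E_jf(\cdot,\theta')$, for $j\le\ell$ and $\theta'\in\frac{2\pi}w\mathbb Z_w^{d-1}$. The first claim is Parseval's identity.

Let $\Phi_m\ge0$ be the Fejér kernel, with Fourier coefficients $(1-|r|/m)_+$, and let $V=2\Phi_{2w}-\Phi_w$. The function $u=|E_jf|^2-|E_jg|^2$ has degree less than $w$ in each variable. Since $N\ge3w$,

$$u(\theta)=N^{-d}\sum_{\xi\in\frac{2\pi}N\mathbb Z_N^d}u(\xi)\prod_{r=1}^dV(\theta_r-\xi_r).$$

The mean of $|V|$ is at most $3$ over the circle, and at most $5$ over any $w$ equispaced points. Averaging $|u|$ over $\theta_1$ and $\theta'$ and summing over $j$ proves the second claim. ∎

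Next we need a covering bound of Vitushkin type, see [12]. We include the classical grid argument, because the constant must be at most exponential in the dimension.

**Lemma 4.** *Let $S\subset\mathbb R^a$ be the projection of a subset of $\mathbb R^{a+b}$ defined by equations of degree at most two, and let $\dim S\le\nu$. For $0<\rho\le1$, the part of $S$ in a ball of radius $r$ can be covered by $C^{a+b}\rho^{-\nu}$ sets of diameter at most $r\rho$.*

*Proof.* By Milnor's theorem [13], a subset of $\mathbb R^m$ defined by equations of degree at most two has at most $3^m$ connected components. Hence the intersection of $S$ with any affine subspace has at most $3^{a+b}$ components.

Rescale so that $r=\sqrt a$. Comparing volumes shows that the ball is covered by $C^a$ unit cubes. Take a grid of mesh $\rho$, whose cells have diameter $r\rho$. Projections of $S$ onto more than $\nu$ coordinates are null sets. So, after a generic shift, $S$ misses all grid flats of codimension greater than $\nu$.

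For each cell that meets $S$, choose a face of minimal dimension that meets $S$. It has codimension $j\le\nu$, and $S$ misses its relative boundary. Its relative interior therefore contains a whole component of the intersection of $S$ with the flat spanned by that face. The cells meeting a given unit cube involve at most $\binom aj(4/\rho)^j$ flats of codimension $j$, and each such face belongs to $2^j$ cells. Thus the number of these cells that meet $S$ is at most

$$\sum_{j\le\nu}\binom aj(8/\rho)^j\,3^{a+b}\le9^a\,3^{a+b}\rho^{-\nu}.\qquad∎$$

**Lemma 5.** *There is a constant $C_2$, depending only on $d$, with the following property. For $\Lambda\ge C_2$, $\rho=e^{-\Lambda}$ and $\delta=e^{-C_2\Lambda^3}$, the set*

$$\Sigma=\{(f,g):\ \|f\|_2,\|g\|_2\le2,\ \|\mathcal A(f)-\mathcal A(g)\|_1\le\delta\}$$

*can be covered by $C^{\mu n}\rho^{-2n-L}$ sets of diameter at most $11\kappa\rho$.*

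*Proof.* Consider

$$W=\{(f,\tilde p_1,\dots,\tilde p_L)\in\mathbb C^n\times\mathcal P_w^L:\ |\tilde p_i|^2=|p_i(f)|^2\text{ for all }i\}.$$

This set is defined by quadratic equations in $2n+2\mu n$ real variables. By the factorization in Step 1, the elements of $\mathcal P_w$ with a given modulus form finitely many circles or a single point. Hence $\dim W\le2n+L$. By Lemma 4, the points of $W$ of norm at most $3$ are covered by $C^{\mu n}\rho^{-2n-L}$ cells of diameter $3\rho$.

Let $(f,g)\in\Sigma$. For large $C_2$, Theorem 1 and Lemma 3 give $\psi_1,\dots,\psi_L\in\Psi$ and a point $(f,\tilde p_1,\dots,\tilde p_L)\in W$ with

$$\sum_i\|p_i(g)-\psi_i\tilde p_i\|_2^2\le5\rho^2.$$

This point has norm at most $\sqrt8$. Label $(f,g)$ by a cell containing it and by $(\psi_1,\dots,\psi_L)$. Since $|\Psi|^L\le C^{\mu n}$, the number of labels is as claimed.

If $(f,g)$ and $(f',g')$ have the same label, then $\|f-f'\|_2\le3\rho$. The $\psi_i$ are unimodular, so Lemma 3 also gives $\|A(g-g')\|_2\le(2\sqrt5+3)\rho$. Hence $\|g-g'\|_2\le8\kappa\rho$. ∎

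### C. Stability below one half

We say that a semi-algebraic map $\mathcal G\colon\mathbb C^k\to\mathbb C^n$ has *size* $s$ if its range is the projection of a subset of $\mathbb C^n\times\mathbb R^s$ defined by real equations of degree at most two. Affine models have size $0$. A ReLU network with $H$ hidden neurons has size $2k+2H$, whatever its depth and weights. Indeed, $\max(x,0)=a^2$ whenever $x=a^2-b^2$ and $ab=0$.

**Theorem 2.** *Let $\mathcal G$ have size $s$, and suppose that for some $\Delta>0$,*

$$k+1\le\Big(\frac12-\frac{\mu}{4w}-\Delta\Big)n.\tag{7}$$

*Let $T=\mathrm{Id}+\tau\Gamma$, where $0<\tau\le1/8$ and $\Gamma\in\mathbb C^{n\times n}$ has independent centered complex Gaussian entries of variance $1/n$. With probability at least $1-2e^{-n}$, all $f,g$ in the range of $T\mathcal G$ satisfy*

$$\|ff^*-gg^*\|_*\le K\,\|\mathcal A(f)-\mathcal A(g)\|_1,\qquad K=\exp\Big(\frac{C}{\Delta^3}\Big(\mu+\frac sn+\log\frac\kappa\tau\Big)^3\Big).$$

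*In particular, $\gamma(T\mathcal G)\le\sqrt2K$.*

*Proof.* We combine Lemma 5 with a net argument on normalized secants, as is usual in compressed sensing. The secants are represented by orthogonal pairs, compare [14]. Let

$$\Lambda=C_3\Delta^{-1}\big(\mu+s/n+\log(\kappa/\tau)\big)$$

with $C_3$ large, and take $\rho$, $\delta$ and $\Sigma$ from Lemma 5. In particular, $\delta\le(4\kappa)^{-2}$.

*Step 1: a net for the secants.* Let $\mathcal M$ be the range of $\mathcal G$, so $\dim\mathcal M\le2k$. Let $S$ be the set of pairs $(u,v)$ such that

$$\langle u,v\rangle=0,\qquad\|u\|_2^2+\|v\|_2^2=1,\qquad uu^*-vv^*=r^2(ff^*-gg^*)$$

for some $f,g\in\mathcal M$ and $r\in\mathbb R$. With $rf$ and $rg$ as additional variables, $S$ is the projection of a set defined by equations of degree at most two in $12n+2s+1$ real variables. The pair $(f,g)$ determines $r^2$, and it determines $(u,v)$ up to two phases. Hence $\dim S\le4k+2$.

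Let $S'$ consist of the pairs in $S$ with $\|u\|_2,\|v\|_2\ge1/(6\kappa)$. By Lemma 4, $S'$ contains a $\rho$-net with at most $C^{n+s}\rho^{-4k-2}$ points.

*Step 2: reduction to the net.* We have $\mathbb E\|\Gamma\|\le2\sqrt2$, so Gaussian concentration gives $\|\Gamma\|\le4$ with probability at least $1-e^{-n}$. On this event, the singular values of $T$ lie in $[1/2,3/2]$.

Suppose that, on this event, $(Tu,Tv)\in\Sigma$ for some $(u,v)\in S$. The numbers $\|ATu\|_2^2$ and $\|ATv\|_2^2$ differ by at most $\delta$, and one of them is at least $1/(8\kappa^2)$. Both are therefore at least $(4\kappa)^{-2}$, so $(u,v)\in S'$. By Lemma 5, there is then a net point $(u_0,v_0)$ such that $(Tu_0,Tv_0)$ lies in one of $C^{\mu n}\rho^{-2n-L}$ fixed balls of radius $13\kappa\rho$.

*Step 3: the union bound.* Since $u_0\perp v_0$, the Gaussian vectors $Tu_0$ and $Tv_0$ are independent. Each has density at most $(36\kappa^2n/\pi\tau^2)^n$. A ball of radius $r$ in $\mathbb C^n$ has volume at most $(\pi er^2/n)^n$. So a given net point lands in a given ball with probability at most $(C\kappa^2\rho/\tau)^{4n}$. By (7), the sum over all net points and balls is at most

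$$C^{\mu n+s}(\kappa^2/\tau)^{4n}\rho^{\,2n-L-4k-2}\le C^{\mu n+s}(\kappa^2/\tau)^{4n}e^{-4\Delta\Lambda n}\le e^{-n}.$$

Thus, with probability at least $1-2e^{-n}$, we have $\|T\|\le3/2$ and $\|\mathcal A(Tu)-\mathcal A(Tv)\|_1>\delta$ for all $(u,v)\in S$.

Now let $f,g\in\mathcal M$ with $X=ff^*-gg^*\ne0$. This matrix has at most one positive and one negative eigenvalue, so $X=\|X\|_*(uu^*-vv^*)$ for some $(u,v)\in S$. Intensities are linear in $ff^*$, and therefore

$$\|\mathcal A(Tf)-\mathcal A(Tg)\|_1\ge\delta\|X\|_*\ge\tfrac49\,\delta\,\|TXT^*\|_*.$$

This is the first claim, and Lemma 1 gives the second. ∎

**Remark 2.** The correction $\mu/(4w)$ in (7) cannot be improved in general. If $d=1$ and the probes tile the specimen, the data are determined by $2n-n/w$ Hermitian forms. Injectivity on a $k$-dimensional complex subspace requires $4k-O(\log k)$ such forms [15].

**Remark 3.** If $\Omega$ is a cube of side $w$ and $\ell=1$, Theorem 2 applies to classical oversampled Fourier phase retrieval. If $w=\mu=1$, it applies to pixel magnitudes, and hence, by unitary invariance, to the power spectrum. In that case it needs only slightly more than two measurements per real latent dimension. For complex signals, this replaces the factor four that [6] requires for nonlinear priors, and makes the constant dimension-free.

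**Remark 4.** The constant $\gamma=\gamma(\mathcal G)$ controls the amplitude version of the unified method of [1], even though $\mathcal A$ is not injective. Let $y=|Af_0|+\varepsilon$, and let $(\tilde f,\tilde z)$ minimize $\||Af|-y\|_2^2+\lambda^2\|\mathcal G(z)-f\|_2^2$ with $\lambda\ge1$. For any $z_0$, put $b=\|\mathcal G(z_0)-f_0\|_2+\|\varepsilon\|_2$. Comparison with $(\mathcal G(z_0),z_0)$ shows that both residuals are at most $b$. Hence $\||A\mathcal G(\tilde z)|-|A\mathcal G(z_0)|\|_2\le3b$, and $\operatorname{dist}(\tilde f,f_0)\le(3\gamma+2)b$.

### D. Instability above one half

As in [1], a model is *$\beta$-bi-Lipschitz* if

$$\beta^{-1}\|z-z'\|_2\le\|\mathcal G(z)-\mathcal G(z')\|_2\le\beta\|z-z'\|_2\qquad\text{for all }z,z'\in\mathbb C^k.$$

The obstruction is the sign change between two separated regions used in [2]. We show that every nearly isometric model of large dimension comes close to such a pair.

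**Theorem 3.** *Let $\Omega=\mathbb Z_N^d$ and $k\ge(\frac12+\frac wN)n$. Every $\beta$-bi-Lipschitz model satisfies*

$$\gamma(\mathcal G)\ge\frac1{\sqrt{2(\beta^4-1)}}-2.$$

*If in addition $\mathcal G-\mathcal G(0)$ is odd, in particular if $\mathcal G$ is affine, then $\gamma(\mathcal G)=\infty$.*

*Proof.* Assume that $\gamma=\gamma(\mathcal G)$ is finite. Write $\mathcal G=\mathcal G(0)+O+E$, with $O$ odd and $E$ even. By the parallelogram law,

$$\|E(z)\|_2^2=\tfrac12\|\mathcal G(z)-\mathcal G(0)\|_2^2+\tfrac12\|\mathcal G(-z)-\mathcal G(0)\|_2^2-\|O(z)\|_2^2\le\eta^2\|z\|_2^2,$$

where $\eta^2=\beta^2-\beta^{-2}$. If $E=0$, we take $\eta=0$ instead.

Let $\Omega_1$ be the slab $0\le t_1\le\lfloor N/2\rfloor-w$, and let $\Omega_2$ be its translate by $\lfloor N/2\rfloor$ in the first coordinate. No probe meets both slabs, and $n-|\Omega_i|<k$. For $x,y$ on the sphere of radius $r$ in $\mathbb C^k$, put

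$$u=O(x+y)+O(x-y),\qquad v=O(x+y)-O(x-y).$$

Then $u$ is odd in $x$ and even in $y$, while $v$ is even in $x$ and odd in $y$.

The Borsuk–Ulam theorem for products of spheres [16] states that two continuous maps $S^m\times S^m\to\mathbb R^m$ with these parities have a common zero. Apply it with $m=2k-1$ to the restrictions of $u$ and $v$ to the complements of $\Omega_1$ and $\Omega_2$, respectively, padded with zeros. We obtain $x,y$ such that $u$ is supported in $\Omega_1$ and $v$ in $\Omega_2$.

The signals $f'=(u+v)/2$ and $g'=(u-v)/2$ satisfy $|Af'|=|Ag'|$. For $|\omega|=1$,

$$\|f'-\omega g'\|_2^2=\tfrac14|1-\omega|^2\|u\|_2^2+\tfrac14|1+\omega|^2\|v\|_2^2\ge\min(\|u\|_2^2,\|v\|_2^2).$$

Let $f=\mathcal G(x+y)$ and $g=\mathcal G(x-y)$. Since $\|x+y\|_2+\|x-y\|_2\le2\sqrt2\,r$,

$$\|f-f'\|_2+\|g-g'\|_2\le b:=2\|\mathcal G(0)\|_2+2\sqrt2\,\eta r.$$

The vectors $u$ and $v$ are within $b$ of $\mathcal G(x+y)-\mathcal G(y-x)$ and $\mathcal G(x+y)-\mathcal G(x-y)$, respectively. Both therefore have norm at least $2r/\beta-b$. It follows that

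$$2r/\beta-2b\le\operatorname{dist}(f,g)\le\gamma\,\||Af|-|Ag|\|_2\le\gamma b.$$

Dividing by $r$ and letting $r\to\infty$ gives $\sqrt2\,\beta\eta\,(\gamma+2)\ge1$. This is the stated bound, and it is a contradiction if $\eta=0$. ∎

## III. An explicit example

The exponent of $\beta-1$ in Theorem 3 is attained by a model that carries a weak holographic reference in each patch. Let $w\ge2$ divide $N$, and split $\Omega=\mathbb Z_N^d$ into cubic tiles of side $w$. As probes, take the binary masks $w^{-d/2}\mathbf 1_P$, where $P$ runs over the sets of one or two pixels within a tile. Then $\kappa=1$.

For $1<\beta\le\sqrt2$, put $\sigma=\sqrt{\beta^2-1}$. Split the latent vector into blocks $z_B\in\mathbb C^{w^d-1}$, one for each tile $B$, and define

$$\mathcal G(z)|_B=\big(z_B,\ \sigma\|z_B\|_2\big).$$

This model is $\beta$-bi-Lipschitz and has $k=(1-w^{-d})n$.

**Lemma 6.** *For these probes and this model, $\gamma(\mathcal G)\le12w^d/\sqrt{\beta^2-1}$, independently of $N$.*

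*Proof.* Let $x$ and $x'$ be the restrictions of $\mathcal G(z)$ and $\mathcal G(z')$ to a tile $B$. For distinct $t,t'\in B$, the elements $0$ and $\pm(t-t')$ of $\mathbb Z_N^d$ are distinct. Summing the pattern of the probe on $\{t,t'\}$ against a character therefore gives $w^{-d}x_t\overline{x_{t'}}$. The one-pixel probes give $w^{-d}|x_t|^2$ in the same way. Hence $\|xx^*-x'x'^*\|_*\le2w^d\|\mathcal A(x)-\mathcal A(x')\|_1$, and by Lemma 1,

$$b:=\operatorname{dist}(x,x')\le3w^d\,\||Ax|-|Ax'|\|_2.$$

Let $\omega$ attain this distance. The reference pixel gives $\big|\|z_B\|_2-\omega\|z'_B\|_2\big|\le b/\sigma$, and so $|1-\omega|\,\|z_B'\|_2\le2b/\sigma$. Consequently,

$$\|x-x'\|_2\le b+|1-\omega|\,\beta\|z_B'\|_2\le4b/\sigma.$$

Each probe sees only one tile, so we may square and sum over the tiles. ∎

## IV. Conclusion and discussion

For bounded overlap and $1\ll w\ll N$, Theorems 2 and 3 locate the transition at $k/n=1/2$, up to $O(1/w+w/N)$. Below it, every illuminating family of probes admits isometric linear models with a dimension-free stability constant. Moreover, any affine model or ReLU network of linear size is a small perturbation away from a stable one. Above it, stability forces the model to depart from an isometry, at a cost $\beta-1\gtrsim\gamma^{-2}$ whose exponent is sharp.

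The perturbation in Theorem 2 cannot be omitted, since the span of two distant pixels already has $\gamma=\infty$. It also changes the signal class. The theorem therefore says that unstable models are exceptional, but it does not recover signals from a class that is itself ambiguous.

The constant $K$ is far too large for numerical use, and we do not know its optimal dependence on $\Delta$ and $\tau$. It also remains open whether an efficient algorithm achieves stable reconstruction up to the threshold.
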